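# Percolated Cutwidth Determines How Slowly Gibbs Sampling Can Mix

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchy width and cutwidth bound the mixing time of Gibbs sampling from above, but both bounds can be exponentially loose. We identify a width that also bounds it from below. The *percolated cutwidth* $\mathsf{cw}_\alpha$ of a factor graph is its median cutwidth after each factor is deleted with probability $\alpha$. For every bounded-arity structure on $n$ variables and every weight bound $M\ge C\log\log n$, the worst-case relaxation time $T$ of Gibbs sampling satisfies
$$\exp\big(cM\,\mathsf{cw}_{e^{-cM}}\big)\le T\le 2n^2\exp\big(CM\,\mathsf{cw}_{e^{-CM}}\big).$$
This gives a necessary and sufficient structural condition for polynomial mixing in this range of weights. The upper bound holds for all weights and arities. It follows that, on every graph, no pairwise model of weight $M$ is more than $2n^2$ times slower than the ferromagnetic Ising model of weight $O(M+\log\log n)$.

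## 1 Introduction

We study what the structure of a factor graph says about the speed of Gibbs sampling. Fix the set of variables on which each factor depends, and a bound $M$ on the factor weights. Our goal is to determine how slow the sampler can be when the factors are otherwise arbitrary.

For exact inference with unrestricted pairwise factors, the corresponding question is governed by treewidth [4]. De Sa, Zhang, Olukotun and Ré [8] observed that treewidth does not govern Gibbs sampling. They introduced the hierarchy width $\mathsf{hw}$ and proved polynomial mixing when $M\cdot\mathsf{hw}=O(\log n)$. Berger, Kenyon, Mossel and Peres [1] had earlier proved a similar bound for the Ising model in terms of cutwidth. These conditions are sufficient but not necessary: when they fail, the sampler may still be fast for every choice of factors.

The reason is that a factor of weight at most $M$ behaves as if it were absent with probability $e^{-O(M)}$. Only the width that survives such random deletions can slow the sampler down. Our main result is the converse: the surviving cutwidth always does slow it down, with only a constant factor lost in the exponent. This precision is needed to characterize polynomial mixing. On bounded-degree graphs, treewidth, cutwidth and hierarchy width already agree up to a factor of $O(\log n)$.

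Our contributions are the following.

- We bound the relaxation time of every factor graph from above by its percolated cutwidth.
- We prove a converse for every structure of bounded arity once $M\ge C\log\log n$. The main step builds a recursive-majority bottleneck in an arbitrary graph.
- We characterize the classes of structures that mix rapidly at these weights. For weights $O(\log n)$, which arise from the ratio semantics of [8], the characterization holds at every arity.

We do not prove the converse for constant $M$. The threshold $\log\log n$ enters only through Lemma 1.

### 1.1 Related Work

The closest work is [1]. It proves the cutwidth upper bound, and uses recursive majority to prove lower bounds on regular trees. Montanari and Saberi [18] express Ising hitting times on a general graph through a variant of cutwidth. They fix the graph and let the weights tend to infinity, so entropy plays no role. In our range, typical worlds can violate a polynomial number of factors. Other upper bounds based on separators and decompositions appear in [7, 11, 17]. Marin [17] also shows that such bounds for independent sets are tight on particular graphs.

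Häggström [15] related the existence of phase transitions on general graphs to percolation. Our upper bound applies a random-cluster expansion [10] to two copies of the model, as Chayes, Machta and Redner [5] did for Ising systems.

The lower bound adapts three known ideas. The first is that reducing a failure rate by a logarithmic factor makes polynomially unlikely events likely [12]. We use it through a one-sided inequality of the kind proved by Talagrand [19, Section 2.3]. The second is Diestel's method of growing forests in graphs of large pathwidth [9]. The third is decomposition into well-linked sets [6]. Groenland et al. [14] certify large pathwidth by large treewidth or by a deep binary tree, with a bound involving the product of the two. Our construction interleaves the two obstructions across scales in order to lose only a constant factor.

## 2 Main Result

We begin with definitions. A *structure* $H$ consists of $n$ variables and a multiset of sets of variables, called *scopes*. Its *arity* is the largest size of a scope. A factor graph on $H$ assigns a finite domain to each variable and a real function $\phi\in\Phi$ to each scope. Its distribution is $\pi(x)\propto\exp\sum_\phi\phi(x)$. Its *maximum factor weight* is $\max_\phi(\max\phi-\min\phi)$.

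Gibbs sampling repeatedly resamples a uniformly random variable from its conditional distribution. Its transition matrix is an average of projections, so its eigenvalues are nonnegative.

**Definition 1 (Worst-Case Relaxation Time).** The relaxation time is $t_{\rm rel}=1/\gamma$, where $\gamma$ is the spectral gap. Let $T(H,M)$ be the supremum of $t_{\rm rel}$ over factor graphs on $H$ with maximum factor weight at most $M$.

With at most $s$ states per variable, the mixing time satisfies [16, Chapter 12; 8]
$$(t_{\rm rel}-1)\log 2\le t_{\rm mix}\le(\log4+n\log s+|\Phi|M)\,t_{\rm rel}.\tag{1}$$
So it suffices to study $T(H,M)$.

### 2.1 Relay Example

Take a cubic expander on $k$ vertices, and replace each edge by a path of $L\ge\log^2n$ pairwise factors. We call this the *relay structure*. Its treewidth is $\Omega(k)$, which can be as large as $n/\log^2n$. For constant weights, however, the two ends of a path barely interact. We therefore expect rapid mixing until the weights are large enough to carry information along the paths. No width that ignores $M$ can locate this transition.

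### 2.2 Cutwidth

**Definition 2 (Cutwidth).** A set of variables *splits* a scope if it contains some but not all of it. The cutwidth $\mathsf{cw}(H)$ is the least $w$ for which the variables can be ordered so that every prefix splits at most $w$ scopes.

Adding a scope raises cutwidth by at most one, and the cutwidth of a disjoint union is the maximum over its components. Comparing with the recursive definition in [8] gives $\mathsf{cw}\le\mathsf{hw}$. A path and a binary tree both have hierarchy width $\Theta(\log n)$, while their cutwidths are $1$ and $\Theta(\log n)$. Still, the relay structure has cutwidth $\Omega(k)$.

### 2.3 Percolated Cutwidth

**Definition 3 (Percolated Cutwidth).** Form $H_\alpha$ by deleting each scope of $H$ independently with probability $\alpha$. Then $\mathsf{cw}_\alpha(H)$ is the least $w$ such that $\mathbf P(\mathsf{cw}(H_\alpha)\le w)\ge1/2$.

This quantity is nonincreasing in $\alpha$.

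**Theorem 1 (Upper Bound).** *For every structure $H$ and every $M\ge0$,*
$$T(H,M)\le2n^2\exp\big((12M+5)\,\mathsf{cw}_\alpha(H)\big),\qquad\alpha=e^{-14M}/128.$$

One model witnesses the lower bound. Given $H$ of arity at most $r$, form a multigraph $G$ by placing a spanning star on each scope. The *Ising model of weight $M$ on $H$* has spins $\pm1$, and its energy is $M/r$ times the number of monochromatic edges of $G$. It is a factor graph on $H$ with maximum factor weight at most $M$.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $H$ have $n\ge3$ variables and arity at most $r$, where $r\ge2$, and let $M\ge Cr\log(r\log n)$. Then the Ising model of weight $M$ on $H$ has*
$$t_{\rm rel}\ge\exp\Big(\frac{cM}{r}\,\mathsf{cw}_\alpha(H)\Big),\qquad\alpha=e^{-M/(4r)}.$$

The two theorems use different deletion rates. They match in the following sense.

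**Statement 1 (The Ferromagnet Is the Worst Case).** *There is an absolute constant $C'$ such that, for $H$ as in Theorem 2 and every $M\ge0$, the value $T(H,M)$ is at most $2n^2$ times the relaxation time of the Ising model of weight $C'r(M+\log(r\log n))$ on $H$.*

They also locate the transition in our example.

**Statement 2.** *There are constants $c,C>0$ such that, for large $n$, the relay structure has $T(H,M)=n^{O(1)}$ if $M\le c\log L$, and $T(H,M)\ge e^{cMk}$ if $M\ge C\log L$.*

We now outline the proof of Theorem 2. A *system* $\mathcal P$ is a set of edge-disjoint paths. A coloring $\sigma$ of the vertices by $\pm1$ *violates* $\mathcal P$ if every path in $\mathcal P$ has differently colored ends. The first lemma says that paths in a typical percolated graph, however long, are about as hard to violate as single edges.

**Lemma 1 (Paths Act Like Edges).** *Let $G$ be a multigraph on $n$ vertices, and let $\pi(\sigma)\propto\exp(b\cdot\#\{\text{monochromatic edges}\})$. Let $0<\alpha<1$, and suppose that $q=11e^{-b}\log(8n^2)/\alpha\le1$. Then $G$ has a spanning subgraph $\Omega$ with $\mathsf{cw}(\Omega)\ge\mathsf{cw}_\alpha(G)$ such that $\sigma\sim\pi$ violates each system $\mathcal P$ in $\Omega$ with probability at most $q^{|\mathcal P|}$.*

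This suggests a combinatorial substitute for probability. The *cost* of a set of colorings is the minimum of $\sum_{\mathcal P}q^{|\mathcal P|}$ over families of systems such that each coloring in the set violates some member of the family. A function $f$ from colorings to $\pm1$ is *odd* if $f(-\sigma)=-f(\sigma)$. Its *boundary* is the set of colorings at which flipping some single vertex changes $f$.

**Lemma 2 (Bottleneck).** *There are absolute constants $c,C,q_0>0$ with the following property. Let $\Gamma$ be a connected graph of maximum degree at most three that has a vertex of degree at most two, and let $q\le q_0$. Then there is an odd function whose boundary has cost at most $q^{c\,\mathsf{cw}(\Gamma)-C}$.*

An odd function is unbiased under the Ising model. Together the lemmas show that the sampler rarely changes its value.

## 3 Classes of Factor Graphs

A factor graph template generates a class of structures, one for each dataset, and one wants a guarantee for the whole class. Let $\mathcal C$ be a class of structures with $n\ge16$ variables and polynomially many scopes. We say that $\mathcal C$ *mixes rapidly at weight $m(n)$* if the following holds for every constant $A$: factor graphs on $\mathcal C$ with at most $A$ states per variable and maximum factor weight at most $A\,m(n)$ have polynomially bounded mixing time. The polynomial may depend on $A$.

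**Statement 3.** *Let $\mathcal C$ have bounded arity, and let $\log\log n\le m(n)\le\log n$. Then $\mathcal C$ mixes rapidly at weight $m(n)$ if and only if, for every constant $A$,*
$$\mathsf{cw}_{\exp(-A\,m(n))}(H)=O\big(\log n/m(n)\big)\quad\text{for }H\in\mathcal C.$$

Ratio semantics produces factors of unbounded arity and weight $O(\log n)$. At this weight, both the percolation and the restriction on arity disappear.

**Statement 4.** *A class $\mathcal C$ of arbitrary arity mixes rapidly at weight $\log n$ if and only if it has bounded cutwidth.*

The hierarchical templates of [8] have bounded hierarchy width, and hence bounded cutwidth. Statement 4 says exactly how far their guarantee extends if one uses only the structure and the size of the weights.

## 4 Conclusion

For bounded arity and weights above $C\log\log n$, percolated cutwidth determines the worst-case relaxation time of Gibbs sampling, up to a factor $2n^2$ and a constant rescaling of the weights. For constant weights, Theorem 1 gives rapid mixing whenever $\mathsf{cw}_\alpha=O(\log n)$ for every fixed $\alpha>0$. We leave open whether this condition is also necessary at bounded arity.

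## Appendix A. Proof of Theorems 1 and 2

We state two more lemmas, deduce the theorems, and then prove the lemmas. Lemma 2 is proved in Appendix B.

### A.1 Statement of Lemmas

Write $\mathcal E(f)=\sum_v\mathbf E_\pi\mathrm{Var}_\pi(f\mid x_{-v})$, so that $t_{\rm rel}=n\sup_f\mathrm{Var}_\pi(f)/\mathcal E(f)$. The next lemma is the bound of [1], written for factor graphs.

**Lemma 3.** *A factor graph with cutwidth $w$ and maximum factor weight at most $M$ satisfies $\mathrm{Var}_\pi(f)\le ne^{6Mw}\mathcal E(f)$ for all $f$.*

Let $X_p$ be a random subset of a finite set that contains each element independently with probability $p$. For a nonempty increasing family $\mathcal A$ of subsets, let $d(X,\mathcal A)=\min_{Y\in\mathcal A}|Y\setminus X|$.

**Lemma 4.** *Let $\lambda\ge0$ and $0<p,p'<1$. The inequality*
$$\mathbf E\,e^{\lambda d(X_{p'},\mathcal A)}\le\mathbf P(X_p\in\mathcal A)^{-\eta}$$
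*holds in each of these cases:*

*(a) $\eta=1$ and $p\le p'e^{-\lambda}$;*

*(b) $0<\eta\le1$, $p=1-\alpha$, $p'=1-\delta$, and $\delta e^\lambda\le\eta\alpha/2$.*

### A.2 Main Proofs

**Proof of Theorem 1.** Shift the factors so that each has maximum zero. Put $M'=2M+\log2$, $p'=e^{-M'}$ and $\lambda=6M'$. Then $\alpha=p'e^{-\lambda}$.

Let $z=(x,y)$ be a pair of independent samples from $\pi$. Given $z$, put each factor $\phi$ in a set $W$ independently with probability $p'e^{-\phi(x)-\phi(y)}$. This probability lies in $[p',1/2]$. Given $W$, the law of $z$ is proportional to
$$\prod_{\phi\notin W}\big(e^{\phi(x)+\phi(y)}-p'\big).$$
Each term lies in $[p',1]$. So this law is a factor graph on $H-W$, with variables $z_v=(x_v,y_v)$ and maximum factor weight at most $M'$. It is invariant under exchanging $x$ and $y$. Hence $F(z)=f(x)-f(y)$ has mean zero given $W$.

Let $F_v=\mathbf E_{\pi\otimes\pi}[F\mid z_{-v}]$. Apply Lemma 3 given $W$. A conditional variance is at most the mean squared distance to any function of the conditioning variables, so
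$$2\,\mathrm{Var}_\pi(f)=\mathbf EF^2\le n\sum_v\mathbf E\big[e^{\lambda\mathsf{cw}(H-W)}(F-F_v)^2\big].$$

Let $K=\mathsf{cw}_\alpha(H)$ and $\mathcal A=\{W:\mathsf{cw}(H-W)\le K\}$. Then $\mathsf{cw}(H-W)\le K+d(W,\mathcal A)$. Given $z$, the set $W$ stochastically dominates $X_{p'}$. Lemma 4(a) with $p=\alpha$ therefore gives
$$\mathbf E[e^{\lambda\mathsf{cw}(H-W)}\mid z]\le2e^{\lambda K}.$$
Finally, $\sum_v\mathbf E(F-F_v)^2=2\mathcal E(f)$. Thus $\mathrm{Var}_\pi(f)\le2ne^{\lambda K}\mathcal E(f)$, and $\lambda\le12M+5$. ∎

**Proof of Theorem 2.** Let $G$ be the multigraph of stars, $b=M/r$ and $\alpha'=e^{-b/3}$. Apply Lemma 1 with deletion rate $\alpha'$ to obtain $\Omega$. If $C$ is large, then $q\le e^{-b/3}$, this bound is as small a constant as we wish, and $r\alpha'\le e^{-b/4}=\alpha$.

In $G_{\alpha'}$, regard a scope as deleted if any edge of its star is deleted. These events are independent and have probability at most $\alpha$. A set that splits a surviving scope cuts an edge of its star. Hence
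$$K:=\mathsf{cw}(\Omega)\ge\mathsf{cw}_{\alpha'}(G)\ge\mathsf{cw}_\alpha(H).$$
We may assume $K\ge1$. It suffices to prove $\gamma\le q^{c'K}$ for an absolute constant $c'>0$.

An odd function $F$ has variance one. So $\gamma$ is at most twice the probability that $F$ changes in one stationary step. Let $d\ge1$ be the maximum degree of $\Omega$, and let $c_2>0$ be a small constant chosen below.

**Case 1: $d>c_2K$.** Take $F(\sigma)=\sigma_v$, where $v$ has degree $d$. If $F$ changes, then at least $d/2$ edges of $\Omega$ at $v$ are violated either before or after the step. By Lemma 1, $\gamma\le4\cdot2^dq^{d/2}\le q^{d/4}$.

**Case 2: $d\le c_2K$.** We first reduce to degree three. Cubic graphs with edge expansion bounded below exist at every even order of at least four [3]. Replace each vertex $v$ of degree $d_v\ge1$ by a *cloud*: such a graph on $O(d_v)$ vertices, with $d_v+1$ of its edges subdivided. Attach the edges of $\Omega$ at $v$ to $d_v$ distinct subdivision vertices. Call the result $\Gamma$.

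We claim that $\mathsf{cw}(\Gamma)$ is at least a constant times $K$. Given an ordering of $\Gamma$, place $v$ at the moment when more than half of its attachment vertices have been placed. An edge of $\Omega$ cut by a prefix is either cut in $\Gamma$, or has an end in the minority among the attachment vertices of its cloud. By expansion, the number of such ends is at most a constant times the cut in $\Gamma$. This proves the claim.

Apply Lemma 2 to a component of $\Gamma$ of largest cutwidth. We obtain an odd $f$ whose boundary has cost at most $q^{c_1K-O(1)}$, where $c_1>0$ is absolute. Let $F(\sigma)$ be the value of $f$ when each cloud takes the color of its vertex.

Suppose that flipping $v$ changes $F$. Flip the vertices of its cloud one at a time, in a fixed order. One of the $O(d)$ intermediate colorings lies in the boundary of $f$.

Fix an intermediate position and a system $\mathcal P$ in $\Gamma$. At most $O(d)$ of its paths end in the cloud of $v$. If the intermediate coloring violates $\mathcal P$, then the other paths project to edge-disjoint walks in $\Omega$ whose ends differ under $\sigma$. By Lemma 1, this has probability at most $q^{|\mathcal P|-O(d)}$. Summing over positions and systems gives
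$$\gamma\le O(d)\,q^{c_1K-O(d)}\le q^{c_1K/2},$$
provided $c_2$ is small enough. ∎

### A.3 Proofs of Lemmas

**Proof of Lemma 3.** Number the variables in an optimal order. For independent $x,y\sim\pi$, let $z^i=(y_{\le i},x_{>i})$. By Cauchy–Schwarz,
$$\mathrm{Var}_\pi(f)\le\frac n2\sum_i\mathbf E\big(f(z^{i-1})-f(z^i)\big)^2.$$
Fix $i$. Delete the at most $2w$ factors split by the prefix of length $i-1$ or $i$, and call the resulting distribution $\pi'$. Both $\pi/\pi'$ and $\pi'/\pi$ are at most $e^{2Mw}$.

Under $\pi'$, the blocks $x_{<i}$, $x_i$ and $x_{>i}$ are independent. Therefore
$$\tfrac12\mathbf E\big(f(z^{i-1})-f(z^i)\big)^2\le e^{4Mw}\,\mathbf E_{\pi'}\mathrm{Var}_{\pi'}(f\mid x_{-i})\le e^{6Mw}\,\mathbf E_\pi\mathrm{Var}_\pi(f\mid x_{-i}).$$
The last step uses that the expected conditional variance is $\min_g\mathbf E(f-g(x_{-i}))^2$. ∎

**Proof of Lemma 4.** We first check that, for all $z\ge1$,
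$$p'+(1-p')\min(e^\lambda,z^\eta)\le\big(p+(1-p)/z\big)^{-\eta}.\tag{2}$$
In case (a), the right side increases with $z$, so we may assume $z\le e^\lambda$. Then
$$(p'+(1-p')z)(1+p(z-1))\le z-p'(z-1)+pz(z-1)\le z,$$
which is (2).

In case (b), the right side is at least $1+\eta\alpha(1-1/z)$. For $z\ge2$, use $\delta e^\lambda\le\eta\alpha/2$. For $z\le2$, use $z^\eta-1\le2\eta(1-1/z)$ and $2\delta\le\alpha$.

Now induct on the size of the ground set, the empty case being trivial. Let $\mathcal A_1\supseteq\mathcal A_0$ be the sections of $\mathcal A$ in which the last element is present and absent. Let $a_1\ge a_0$ be their probabilities at density $p$.

If the last element is in $X_{p'}$, then the distance to $\mathcal A$ is the distance of the remaining elements to $\mathcal A_1$. Otherwise it is at most that distance plus one, and also at most the distance to $\mathcal A_0$. By induction, the expectation is at most $a_1^{-\eta}$ times the left side of (2), with $z=a_1/a_0$. If $a_0=0$, let $z\to\infty$. By (2), this is at most $(pa_1+(1-p)a_0)^{-\eta}$. ∎

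**Proof of Lemma 1.** For a list of $j$ pairs of vertices, let $\mathcal A$ be the increasing family of edge sets that join these pairs by edge-disjoint paths. Call the list *rare* if $\mathbf P(G_\alpha\in\mathcal A)<(8n^2)^{-j}$. The probability that $G_\alpha$ joins some rare list is at most $\sum_{j\ge1}8^{-j}=1/7$. Also, $\mathsf{cw}(G_\alpha)\ge\mathsf{cw}_\alpha(G)$ with probability greater than $1/2$. So some outcome $\Omega$ has at least this cutwidth and joins no rare list.

By the Edwards–Sokal coupling and the comparison inequality for the random-cluster model [13, Sections 1.4 and 3.4], the monochromatic edges of $\sigma\sim\pi$ stochastically dominate independent percolation with density $(1-e^{-b})/(1+e^{-b})$. This density is at least $1-\delta$, where $\delta=2e^{-b}$.

Take a system of $j$ paths in $\Omega$, and let $\mathcal A$ be the family for its list of ends. If $\sigma$ violates the system, then every member of $\mathcal A$ contains at least $j$ bichromatic edges. So the probability of violation is at most $\mathbf P(d(X_{1-\delta},\mathcal A)\ge j)$.

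Put $\eta=1/\log(8n^2)$ and $\lambda=1-\log q$. Then $\delta e^\lambda\le\eta\alpha/2$. Lemma 4(b) and Markov's inequality bound this probability by $e^{-\lambda j}(8n^2)^{\eta j}=q^j$. ∎

## Appendix B. Proof of Lemma 2

We build the odd function recursively, as a weighted majority of functions on disjoint regions. A step at scale $y$ gives up $O(y)$ units of cutwidth. In exchange, it makes a near-tie in the majority cost $q^{\Omega(y)}$. These costs multiply, because the tie is witnessed by edges outside the region whose vote changes.

### B.1 Statement of Lemmas

Write $E(U)$ for the set of edges inside $U$, and $\partial(S)$ for the number of edges leaving $S$. Multisets of vertices are counted with multiplicity, and $+$ denotes their sum.

The *cost in $E$* of an event is its cost when the systems may use only edges of $E$. Costs are at most one, by the empty system, and they are subadditive under unions. If $E$ and $E'$ are disjoint, then taking unions of systems gives
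$$\mathrm{cost}_{E\cup E'}(\mathcal B\cap\mathcal B')\le\mathrm{cost}_E(\mathcal B)\,\mathrm{cost}_{E'}(\mathcal B').\tag{3}$$

**Definition 4 (Linked Multiset).** Let $0<\theta\le1$. A multiset $P$ is *$\theta$-linked in $E$* if, for every vertex set $S$, at least $\theta\min(|P\cap S|,|P\setminus S|)$ edges of $E$ leave $S$.

A multiset $P'$ *hangs from $P$ in $E$ with fan-out $L$* if it can be divided into groups of at most $L$ elements as follows. Each group is joined to its own element of $P$ by a connected subgraph with edges in $E$, and these subgraphs are edge-disjoint.

Submultisets of a linked multiset are linked.

**Lemma 5.** *In (a)–(c), let $P$ be $\theta$-linked in $E$.*

*(a) Two disjoint submultisets of $P$, each of size at least $t$, are joined by at least $\theta t$ edge-disjoint paths in $E$ whose ends are distinct elements.*

*(b) The event that each color appears on at least $t$ elements of $P$ has cost at most $2^{|P|}q^{\theta t}$ in $E$.*

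*(c) If $P'$ hangs from $P$ in $E$ with fan-out $L$, then $P+P'$ is $\theta/(2L+1)$-linked in $E$.*

*(d) For any multiset $P$, any $\theta$, and any $0<t\le|P|$, the vertices have a partition with at most $\theta|P|(1+\log_2(|P|/t))$ edges between parts such that the following holds. If a part contains more than $t$ elements of $P$, then those elements are $\theta$-linked inside the part.*

**Definition 5 (Anchored Port).** A *port* in $\Gamma$ is a multiset $P$ such that the degree of each vertex plus its multiplicity in $P$ is at most three. Put
$$\kappa_P(S)=\partial(S)+|P\setminus S|.$$
A set is *$a$-reachable* if it can be built from the empty set one vertex at a time, with $\kappa_P\le a$ after each addition. The port is *$a$-anchored* if every $a$-reachable set $S$ has $\kappa_P(S)\ge|P|$, or equivalently $\partial(S)\ge|P\cap S|$.

For a vertex set $Z$, let $P/Z$ consist of $P\setminus Z$ and the outer ends of the edges leaving $Z$. It is a port in $\Gamma-Z$ of size $\kappa_P(Z)$, and $\kappa_{P/Z}(S)=\kappa_P(Z\cup S)$.

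**Lemma 6.** *Let $P$ be an $a$-anchored port of size $y\ge1$.*

*(a) Every submultiset of $P$ is $(a-y)$-anchored.*

*(b) Let $L\ge2$ be an integer with $Ly\le a$. There is a nonempty set $Z$ such that $P/Z$ has size $Ly$ and is $a$-anchored in $\Gamma-Z$. Moreover, $P/Z$ hangs from $P$ with fan-out $L$, using no edge of $\Gamma-Z$.*

*(c) Let $V_1,V_2$ partition the vertices, with $x\le y$ edges between them. There are sets $U_i\subseteq V_i$ with the following properties. Let $Q_i$ consist of $P\cap U_i$ and the inner ends of all edges leaving $U_i$.*

- *The port $Q_i$ is $(a-2y)$-anchored in $\Gamma[U_i]$, and $|Q_i|\le|P\cap V_i|+x$.*
- *Edge-disjoint paths avoiding $E(U_1)\cup E(U_2)$ join the elements of $P$ to distinct elements of $Q_1+Q_2$. The number ending in $U_i$ is within $x$ of $|P\cap V_i|$.*

Set $\theta=10^{-3}$ and $\varepsilon=10^{-5}$. All implied constants below are absolute. Let $\rho=q^\zeta$. We choose the constant $\zeta>0$, and then $q_0$, small enough that $\rho\le2^{-8}$ and that Lemma 5(b) gives the following bound in each application below.

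$(*)$ If a multiset of size $O(y)$ is $\Omega(1)$-linked in $E$, then the event that each color appears on at least $y/20$ of its elements has cost at most $\rho^{12y}$ in $E$.

**Definition 6 (Gadget).** A function $f$ *mismatches* $P$ at $\sigma$ if more than $|P|/10$ elements of $P$ have a color other than $f(\sigma)$. A *gadget* $(U,P,f)$ consists of a vertex set $U$, a nonempty port $P$ in $\Gamma[U]$, and an odd function $f$ of the colors on $U$, such that the mismatch event has cost at most $\rho^{|P|}$ in $E(U)$. It has *value at least $w$* if the boundary of $f$ has cost at most $\rho^w$ in $E(U)$.

**Lemma 7.** *Let $R$ be an $a$-anchored port of size $y\ge1$ in $\Gamma$. There are gadgets $(U_i,P_i,f_i)$ on disjoint vertex sets, with $\sum_i|P_i|=y$, and edge-disjoint paths that match $R$ to $\sum_iP_i$ and avoid every $E(U_i)$. Gadget $i$ has value at least*
$$\frac{a+2000|P_i|-100y}{20000}-100.\tag{4}$$
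*If $R$ contains a $\theta$-linked multiset of size at least $0.95y$, then a single gadget $(V(\Gamma),R,f)$ suffices.*

### B.2 Main Proof

**Proof of Lemma 2.** Let $v$ have degree at most two, and let $R=\{v\}$. Since $\Gamma$ is connected, $\kappa_R$ vanishes only on $V(\Gamma)$. That set is not $(\mathsf{cw}(\Gamma)-1)$-reachable, so $R$ is $(\mathsf{cw}(\Gamma)-1)$-anchored. Lemma 7 now gives the required function. ∎

**Proof of Lemma 7.** We induct on the number of vertices, and then on $y$. There are three cases.

**Case 1: $R$ contains no $\theta$-linked multiset of size at least $0.95y$.**

Apply Lemma 5(d) with $t=0.95y$. Every part has at most $0.95y$ elements of $R$, and at most $2\theta y$ edges join different parts. Group the parts into two sides, each with at most $0.95y$ elements, and apply Lemma 6(c).

The paths end in ports of size at most $0.96y$ in $\Gamma[U_1]$ and $\Gamma[U_2]$. By Lemma 6(a), these ports are $(a-4y)$-anchored. Apply the induction hypothesis to each nonempty one and concatenate the paths. Since $4y+100\cdot0.96y=100y$, the bound (4) holds.

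In the remaining cases, let $X\subseteq R$ be $\theta$-linked with $|X|\ge0.95y$. We construct a gadget $(V(\Gamma),R,f)$ of value at least
$$\frac{a+2000y}{20000}-100.\tag{5}$$
Note that if $f$ mismatches $R$, then it differs from the color of more than $y/20$ elements of $X$.

**Case 2: $a\le1000y$.**

Let $f$ be the majority color on $X$, with ties broken by a fixed element. If $f$ mismatches $R$, then both colors appear on at least $y/20$ elements of $X$. By $(*)$, we have a gadget.

If $y\ge100$, the same holds on the boundary of $f$, because multiplicities are at most three. The value is then at least $12y$. If $y<100$, the value is at least zero. In both cases it is at least $y-100$, which implies (5).

**Case 3: $a>1000y$.**

Every port to which we apply Lemma 6 or the induction hypothesis in this case is $(a-500y)$-anchored. We use the following observation.

*Promotion.* Suppose that $10y\le|P'|=O(y)$, that $X+P'$ is $\Omega(1)$-linked, and that an odd function $f$ mismatches $P'$ with cost at most $\rho^{2y}$. Then $(V(\Gamma),R,f)$ is a gadget.

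Indeed, if $f$ mismatches $R$ but not $P'$, then both colors appear on at least $y/20$ elements of $X+P'$. The total cost is at most $\rho^{2y}+\rho^{12y}\le\rho^y$.

*Step 1: enlarge the port.* By Lemma 6(a) and (b), there is a nonempty $Z$ such that $X'=X/Z$ has size $Y=100|X|$, hangs from $X$, and is $(a-y)$-anchored in $\Gamma-Z$. By Lemma 5(c), $X+X'$ is $\Omega(1)$-linked.

Apply Lemma 5(d) to $X'$ in $\Gamma-Z$, with $t=\varepsilon y$. The number of edges between parts is at most
$$\theta Y(1+\log_2 10^7)\le Y/40.$$

Suppose some part contains more than $Y/2$ elements of $X'$. They form a $\theta$-linked port in $\Gamma-Z$ of size between $47y$ and $100y$. Induction gives a single gadget with this port, and by (4) its value exceeds (5). Promotion finishes the proof. So assume that every part has at most $Y/2$ elements.

*Step 2: separate an anchored region from a linked multiset.* We choose a union $V_2$ of parts, containing $y_2\ge\varepsilon y$ elements of $X'$, such that at most $y_2/2$ edges of $\Gamma-Z$ leave it.

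- (i) If some part has more than $\varepsilon y$ elements, let $V_2$ be the union of all the other parts. Then $y_2\ge Y/2$.
- (ii) Otherwise, call a part *good* if the number of edges of $\Gamma-Z$ leaving it is at most half its number of elements. The parts that are not good contain at most $Y/10$ elements in total. Let $V_2$ be a union of good parts with $\varepsilon y\le y_2\le2\varepsilon y$.

Apply Lemma 6(c) to $X'$ in $\Gamma-Z$, with this $V_2$. Write $U=U_2$ and $Q=Q_2$. The port $Q$ consists of $X\cap U$ and the inner ends of all edges of $\Gamma$ leaving $U$. It is $(a-201y)$-anchored in $\Gamma[U]$ and has size at most $200y$. At least $\varepsilon y/2$ of the paths end in $U$. Let $B$ be the multiset of these ends.

We claim that there is a multiset $W\subseteq X+X'$, of size at least $\varepsilon y$, that lies outside $U$ and is $\Omega(1)$-linked in $\Gamma-U$. In situation (i), take the elements of the excluded part.

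In situation (ii), $|Q|\le3\varepsilon y$, so $X_0=X\setminus U$ has at least $0.9y$ elements. Apply Lemma 5(d) to $X_0$ in $\Gamma-U$, with parameter $\theta/10$ and $t=2|X_0|/3$. At most $0.16\theta y$ edges join different parts.

Suppose no part has more than $t$ elements. Then some union of parts has at least $0.3y$ elements of $X$ on each side. The number of edges of $\Gamma$ leaving it is at most $0.16\theta y+3\varepsilon y<0.3\theta y$. This contradicts the linkedness of $X$. So some part has more than $t$ elements, and they form $W$.

*Step 3: recurse inside $U$.* By Lemma 5(c), $X+X'+B$ is $\Omega(1)$-linked. Lemma 5(a) therefore gives $\Omega(y)$ edge-disjoint paths from distinct elements of $W$ to $B$. Keep at most $y$ of them, and stop each when it first enters $U$. Their ends form a nonempty port $P\subseteq Q$ with $\Omega(y)\le|P|\le y$. It hangs from $W$ using no edge of $E(U)$, and it is $(a-401y)$-anchored in $\Gamma[U]$.

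Apply Lemma 6(b) to $P$ in $\Gamma[U]$ with $L=\lceil100y/|P|\rceil=O(1)$. The resulting port has size $N$, where $100y\le N\le101y$. Apply the induction hypothesis to it. We obtain gadgets $(U_i,P_i,f_i)$ with values at least
$$\frac{a+2000|P_i|-10600y}{20000}-100.\tag{6}$$

Let $P^\dagger=\sum_iP_i$, and let $E^\dagger$ be the set of edges of $\Gamma$ outside every $E(U_i)$. Three applications of Lemma 5(c), starting from $W$, show that $P^\dagger$ is $\Omega(1)$-linked in $E^\dagger$. The same applications, starting from $X+X'$, show that $X+P^\dagger$ is $\Omega(1)$-linked in $\Gamma$.

If some $|P_i|\ge10y$, then (6) exceeds (5), and we promote $f_i$. So assume that every $|P_i|<10y\le N/10$.

*Step 4: take a majority.* Let $f$ be the sign of $\sum_i|P_i|f_i$, with ties broken by $f_1$. Call $|P_i|$ the weight of gadget $i$.

Let $\mathcal B$ be the event that both colors appear on at least $N/20$ elements of $P^\dagger$. By $(*)$, it has cost at most $\rho^{12y}$ in $E^\dagger$. Outside $\mathcal B$, call the more frequent color on $P^\dagger$ *dominant*. A gadget that votes against the dominant color without mismatching has at least nine tenths of its port in the minority. Such gadgets therefore have total weight at most $N/18$.

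Now fix any subfamily of the gadgets, and consider the event that its mismatching members have total weight at least $N/4$. By (3), the cost of this event in the edges of that subfamily is at most
$$2^N\rho^{N/4}\le\rho^{N/8}\le\rho^{12y}.\tag{7}$$

Suppose that $f$ mismatches $P^\dagger$ and $\mathcal B$ fails. Then $f$ is not the dominant color, so the mismatching gadgets have weight at least $N/2-N/18\ge N/4$. Hence mismatching $P^\dagger$ has cost at most $2\rho^{12y}$. By promotion, $(V(\Gamma),R,f)$ is a gadget.

It remains to bound its value. If flipping a vertex changes $f$, then it changes exactly one $f_i$. The other gadgets then cast weight at least $N/2-|P_i|\ge0.4N$ for each color. So either $\mathcal B$ holds, or the mismatching gadgets other than $i$ have weight at least $N/4$.

By (7), the union of these two events has cost at most $2\rho^{12y}$ using no edge of $E(U_i)$. Let $w$ be the minimum of (6) over $i$. By (3), the boundary of $f$ has cost at most
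$$N\cdot2\rho^{12y}\rho^w\le\rho^{w+y}.$$
Since $w+y$ exceeds (5), the induction is complete. ∎

### B.3 Proofs of Lemmas

**Proof of Lemma 5.** (a) Call the submultisets $A$ and $B$. By max-flow min-cut, the number of paths is $\min_S(j+\partial_E(S))$, where $j=|A\setminus S|+|B\cap S|$. Each side of $S$ contains at least $t-j$ elements of $P$. So each term is at least $j+\theta(t-j)\ge\theta t$.

(b) For each such coloring of $P$, apply (a) to its two color classes.

(c) Suppose that $x$ edges of $E$ leave $S$. One side contains at most $x/\theta$ elements of $P$. An element of $P'$ on that side belongs to a subgraph that is either rooted on that side or cut. There are at most $L(x/\theta+x)$ such elements. So that side contains at most $(2L+1)x/\theta$ elements of $P+P'$.

(d) While some part has more than $t$ elements and they are not $\theta$-linked inside it, split it along a violating cut. Charge $\theta$ to each element on the side with fewer elements. The charges pay for the cut. Each charge at least halves the number of elements in that element's part, so no element is charged more than $1+\log_2(|P|/t)$ times. ∎

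**Proof of Lemma 6.** (a) If $P'\subseteq P$, then $\kappa_P\le\kappa_{P'}+y$. So a set $S$ that is $(a-y)$-reachable for $P'$ is $a$-reachable for $P$. Hence $\partial(S)\ge|P\cap S|\ge|P'\cap S|$.

For the other parts we need a routing fact. *If $Z$ is $a$-reachable, then edge-disjoint paths, using only edges with an end in $Z$, join the elements of $P$ to distinct elements of $P/Z$.*

By max-flow min-cut, it suffices to show that $\kappa_P(S)\ge y$ for all $S\subseteq Z$. Let $S$ minimize $\kappa_P$ over subsets of $Z$, and let $(Z_j)$ be a chain witnessing that $Z$ is reachable. By submodularity,
$$\kappa_P(Z_j\cap S)\le\kappa_P(Z_j)+\kappa_P(S)-\kappa_P(Z_j\cup S)\le\kappa_P(Z_j).$$
So $S$ is $a$-reachable, and $\kappa_P(S)\ge y$.

(b) We show how to replace any chosen element of $P$ by two, provided $y+1\le a$. Let $Z$ be a maximal $a$-reachable set with $\kappa_P(Z)=y$. Route $P$ onto $P/Z$, and let $v$ be the end of the path from the chosen element.

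The degree condition on ports gives $\kappa_P(Z\cup\{v\})\le y+1$, so $Z\cup\{v\}$ is reachable. By anchoring and maximality, every reachable proper superset of $Z$ has $\kappa_P\ge y+1$. It follows that $v$ occurs once in $P/Z$ and has two edges in $\Gamma-Z$. It also follows that $P/(Z\cup\{v\})$ is an $a$-anchored port of size $y+1$.

Extend the chosen path along both edges at $v$. Repeat in the remaining graph until each original element has $L$ descendants.

(c) Let $P_i$ consist of $P\cap V_i$ and the ends in $V_i$ of the $x$ crossing edges. It is a port in $\Gamma[V_i]$ of size at most $2y$. Among the sets that are $(a-2y)$-reachable for $P_i$, let $Z_i$ minimize $\kappa_{P_i}$. Put $U_i=V_i\setminus Z_i$. Then $Q_i=P_i/Z_i$. Minimality shows that $Q_i$ is $(a-2y)$-anchored and that $|Q_i|\le|P_i|$.

For $S_i\subseteq V_i$ we have $\kappa_P(S_1\cup S_2)\le\kappa_{P_1}(S_1)+\kappa_{P_2}(S_2)$. Building $Z_1$ and then $Z_2$ therefore shows that $Z_1\cup Z_2$ is $a$-reachable. The routing fact joins $P$ to distinct elements of $P/(Z_1\cup Z_2)\subseteq Q_1+Q_2$. At most $x$ of the paths change sides. ∎

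## Appendix C. Proofs of Other Results

**Proof of Statement 1.** Let $M'$ be the stated weight. For large $C'$, Theorem 2 applies at weight $M'$, with $cM'/r\ge12M+5$ and $e^{-M'/(4r)}\le e^{-14M}/128$. Compare with Theorem 1, using that $\mathsf{cw}_\alpha$ is nonincreasing in $\alpha$. ∎

**Proof of Statement 2.** If $\alpha\ge2L^{-1/2}$, then each relay path survives intact with probability at most $n^{-2}$. So with probability greater than $1/2$, all the paths are broken. Every component is then a path or a subdivided three-leaf star, which gives $\mathsf{cw}_\alpha\le2$.

If $\alpha\le c'/L$, then with probability greater than $1/2$ at most $4c'k$ paths are broken. Deleting that many edges from the expander leaves cutwidth $\Omega(k)$ when $c'$ is small, and subdivision does not decrease cutwidth. Now apply Theorems 1 and 2. The latter applies because $\log L\ge2\log\log n$. ∎

**Proof of Statement 3.** Suppose the width condition holds and $M=O(m)$. The deletion rate in Theorem 1 is then at least $e^{-O(m)}$, so $T(H,M)=n^{O(1)}$. Apply (1).

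Conversely, fix $A$. Choose $M=A'm$ large enough that Theorem 2 applies and $M/(4r)\ge Am$. Rapid mixing and (1) give $M\,\mathsf{cw}_{\exp(-Am)}(H)=O(\log n)$. ∎

**Proof of Statement 4.** Sufficiency follows from Theorem 1 and (1). For necessity, let $J(H)$ be the intersection graph of the scopes of size at least two. Its pathwidth satisfies
$$\mathsf{cw}(H)\le\mathsf{pw}(J(H))+1\le2\,\mathsf{cw}(H).\tag{8}$$
For the right inequality, take an optimal ordering, and let bag $i$ contain the scopes split by the prefix of length $i-1$ or $i$. For the left inequality, take an optimal path decomposition. The scopes containing a given variable form a clique, so they lie in a common bag. Order the variables by these bags. Every scope split by a prefix then lies in the bag of the last variable of the prefix.

Suppose that cutwidth is unbounded on $\mathcal C$. Graphs of sufficiently large pathwidth contain any given forest as a minor [2]. For forests of maximum degree three, this gives a subdivision. So by (8), the graphs $J(H)$ contain subdivisions of arbitrarily deep complete binary trees.

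Keep only the scopes in such a subdivision, and choose a shared variable for each of its edges. Restrict each scope to its at most three chosen variables, retaining a second variable if only one was chosen. Call the result $H'$. It has arity at most three, and $J(H')$ still contains the subdivision. By (8), $\mathsf{cw}(H')$ is unbounded.

Every factor graph on $H'$ is also one on $H$. Take $M=A\log n$ with $A$ large. At the deletion rate of Theorem 2, with probability greater than $1/2$ no scope is deleted. Hence the Ising model on $H'$ has $t_{\rm rel}\ge n^{\Omega(\mathsf{cw}(H'))}$, which is not polynomially bounded. ∎
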